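# Recurrent Memory Repair Without Localization: A Short Proof of the Finite-Budget Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) construct shared sigmoid retention gates that are optimal to first order, but whose best gain under a fixed sensitivity budget decays with sequence length. They show that one squared-difference feature removes the decay. We give a short, elementary proof of their theorem at full strength. The barrier follows from two inequalities. The first bounds the squared gain by the two-step drift of the memory weights, for all parameter values. The second bounds that drift by comparing the weight of an interval with the weight of its translate. The repair follows from the intermediate value theorem. No localization, implicit function theorem or asymptotic expansion is needed. One argument, with explicit constants, covers every finite Kullback–Leibler (KL) budget and every operator budget below one.

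## 1 Introduction

A recurrent memory can hold information for a long time and still be hard to adjust (Gu et al., 2020; Zucchet & Orvieto, 2024). Anonymous (2027), cited below as RMR, give a precise example. Their memory outputs a weighted average of $T$ fixed values. Retention gates determine the weights, and a budget limits how far an update may move them.

The main result of RMR, their Theorem 3.1, concerns two alternating sequences that share a gate rule. To first order, this rule does as well as freely chosen weights. At a fixed budget, however, its best gain has order $T^{-1/2}$. With one more feature, the gain stays bounded away from zero.

The difficulty is that the upper bound ranges over unbounded parameters. RMR first show that all low-cost parameters lie near the origin. They then expand the drift, eliminate the bias by the implicit function theorem, and apply a general transfer theorem. Small KL budgets, small operator budgets and large KL budgets each need their own estimate. Can the gain be bounded without first locating the parameters?

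It can. The weights of sequence $a$ satisfy $p_{a,i+2}=\rho_a p_{a,i}$. For the gain $G$ of the original gate rule, we prove

$$G^2\ \lesssim\ \min\Big\{1,\ \max_a|\rho_a-1|\Big\}\ \lesssim\ \frac{\varepsilon}{T(1-\varepsilon)^2}$$

whenever both weight vectors are within total variation $\varepsilon<1$ of uniform. This chain contains the length dependence of all three upper bounds.

Sections 2–3 give the setting and the theorem. Section 4 states the two inequalities, and Section 5 gives the updates that attain the rates. The complete proofs are in Appendices A–C and assume no result of RMR. Appendix D records which ideas come from that paper and elsewhere.

## 2 Memory and sensitivity budgets

**Normalized memory.** Sequence $a\in\{1,2\}$ has scalar candidates $z_{a,1},\dots,z_{a,T}$, write strengths $\iota_i>0$ and gates $f_{a,k}>0$. Its *allocation* is the probability vector $p_a$ below, and its output is $m_a$:

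$$p_{a,i}\propto \iota_i\prod_{k=i+1}^{T}f_{a,k},\qquad m_a=\sum_i p_{a,i}z_{a,i}.\tag{1}$$

In our setting, both allocations start at the uniform law $\mathcal U$ on $\{1,\dots,T\}$, and both outputs start at zero. An update has gain and costs

$$G=-\frac12\sum_a m_a,\qquad \mathcal K=\frac12\sum_a D_{\rm KL}(p_a\|\mathcal U),\qquad \mathcal V=\frac12\sum_a\|p_a-\mathcal U\|_1,$$

where $D_{\rm KL}(p\|\mathcal U)=\sum_i p_i\log(Tp_i)$.

**One radius for both budgets.** An update is *feasible* if it meets the chosen budget. We assign each budget a radius $\varepsilon\in(0,1)$:

$$\varepsilon=\begin{cases}\sqrt{1-e^{-2\tau}} & \text{for the KL budget }\mathcal K\le\tau,\quad 0<\tau<\infty,\\ \delta & \text{for the operator budget }\mathcal V\le\delta,\quad 0<\delta<1.\end{cases}\tag{2}$$

Write

$$d(p)=\tfrac12\|p-\mathcal U\|_1=\max_S\big|p(S)-|S|/T\big|,\qquad \Omega(p)=\log\frac{\max_i p_i}{\min_i p_i}.$$

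The following combination of standard inequalities lets us treat the budgets together.

**Lemma 2.1 (Budget comparison).** *For either budget,*

$$\max_a\Omega(p_a)\le\varepsilon/2\quad\Longrightarrow\quad\text{the update is feasible}\quad\Longrightarrow\quad\max_a d(p_a)\le\varepsilon .$$

**Local response.** An infinitesimal change of the uniform allocations has the form $\dot p_{a,i}=\psi_{a,i}/T$, where the score $\psi$ satisfies $\sum_i\psi_{a,i}=0$ for each $a$. Its Fisher norm comes from the inner product

$$\langle\psi,\psi'\rangle=\frac1{2T}\sum_{a,i}\psi_{a,i}\psi'_{a,i}.$$

The local response of a family is the largest $\dot G$ among its scores of norm at most one. Its *local task efficiency* is the squared ratio of this response to the response when all scores are allowed.

## 3 The barrier and its repair

### 3.1 Two amplitudes sharing one bias

The construction is that of RMR. Fix an even $T\ge4$, a baseline gate $f_*\in(0,1)$ and amplitudes $0<c_1<c_2\le1$. Put

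$$z_{a,i}=c_a(-1)^i,\qquad v_{a,j}=z_{a,j+1}-z_{a,j},\qquad \iota_i=f_*^{\,i-1}.$$

With $\operatorname{sigm}(u)=1/(1+e^{-u})$, the gates for $1\le j<T$ are

$$f_{a,j+1}=\operatorname{sigm}\Big(\log\frac{f_*}{1-f_*}+\frac{\vartheta v_{a,j}}{1-f_*}+\theta_{\rm bias}+\theta_{\rm sq}v_{a,j}^2\Big).\tag{3}$$

The family $\mathcal F_{\rm sq}$ allows every $\theta=(\vartheta,\theta_{\rm bias},\theta_{\rm sq})\in\mathbb R^3$. The family $\mathcal F_{\rm bias}$ requires $\theta_{\rm sq}=0$. Both contain the baseline $\theta=0$, at which $p_a=\mathcal U$.

Let $B_{\rm bias}$ and $B_{\rm sq}$ be the suprema of $G$ over the feasible members of each family. A superscript names the budget when needed. Set

$$\gamma=f_*\Big(1-\frac{c_1^2}{c_2^2}\Big)\in(0,1),\qquad \mu=\frac{(1-f_*)(c_1^2+c_2^2)}{40}.$$

**Theorem 3.1 (RMR's Theorem 3.1, with explicit constants).**

*(a) At $\theta=0$, the family $\mathcal F_{\rm bias}$ has local task efficiency one, and the Jacobian of $(m_1,m_2)$ has rank two.*

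*(b) For either budget in (2),*

$$\mu\min\Big\{\varepsilon,\sqrt{\frac\varepsilon T}\Big\}\le B_{\rm bias}\le\min\Big\{2\varepsilon,\ \frac9{1-\varepsilon}\sqrt{\frac{\varepsilon}{\gamma T}}\Big\},\qquad \mu\varepsilon\le B_{\rm sq}\le2\varepsilon .$$

*The lower bound on $B_{\rm sq}$ is met by a vector $\theta$ that is independent of $T$ and satisfies $\|\theta\|_\infty\le\varepsilon/(c_2^2-c_1^2)$.*

*(c) Fix any $0<\bar\tau<\infty$ and $0<\bar\delta<1$. Then*

$$B^{\rm KL}_{\rm bias}\asymp\min\{\sqrt\tau,\ \tau^{1/4}/\sqrt T\},\qquad B^{\rm KL}_{\rm sq}\asymp\sqrt\tau,$$

$$B^{\rm op}_{\rm bias}\asymp\min\{\delta,\ \sqrt{\delta/T}\},\qquad B^{\rm op}_{\rm sq}\asymp\delta .$$

*The implied constants are uniform over even $T\ge4$, budgets $0<\tau\le\bar\tau$ and $0<\delta\le\bar\delta$, and compact subsets of $\{0<f_*<1,\ 0<c_1<c_2\le1\}$. In particular, $B^{\rm KL}_{\rm bias}=\Theta(T^{-1/2})$ for each fixed $\tau>0$. At any of these budgets, the least number of added features that gives a nonvanishing gain is one.*

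**Why one bias cannot serve both sequences.** A gain requires the gates to alternate. Alternation raises the two-step weight ratio by an amount at least quadratic in its size, and raises it more for the larger amplitude. A common bias therefore cannot return both ratios to one. The squared feature gives each sequence its own bias.

### 3.2 Squared loss with perturbed candidates

RMR's consequence for prediction also follows. Hold the allocations fixed, take target $-1$, and replace each $z_{a,i}$ by $z_{a,i}+e_{a,i}$. The mean decrease in half squared error is

$$\mathcal D(\theta,e)=\frac14\sum_a\Big[\Big(1+\frac1T\sum_i e_{a,i}\Big)^2-\Big(1+\sum_i p_{a,i}(z_{a,i}+e_{a,i})\Big)^2\Big].$$

For each family, let $B^{\rm pert}$ be the supremum of $\inf_{\|e\|_\infty\le\varepsilon_z}\mathcal D(\theta,e)$ over feasible $\theta$.

**Corollary 3.2 (Perturbed loss).** *For either budget and $0\le\varepsilon_z\le c_1/3$,*

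$$0\le B^{\rm pert}_{\rm bias}\le B_{\rm bias},\qquad \mu\varepsilon/3\le B^{\rm pert}_{\rm sq}\le2\varepsilon .$$

This contains RMR's Corollary 3.2, whose radius is at most $c_1/16$.

## 4 Cumulative drift: two global inequalities

### 4.1 Ratios of adjacent weights

Put

$$\lambda=\frac{2\vartheta}{1-f_*},\qquad x_a=c_a\lambda,\qquad b_a=\theta_{\rm bias}+4c_a^2\theta_{\rm sq},\qquad w_a=(1-f_*)e^{-b_a}.$$

By (1), $p_{a,j+1}/p_{a,j}=f_*/f_{a,j+1}$. Since $v_{a,j}=2c_a(-1)^{j+1}$, equation (3) shows that this ratio equals

$$r_a=f_*+w_ae^{-x_a}\quad(j\text{ odd}),\qquad s_a=f_*+w_ae^{x_a}\quad(j\text{ even}).\tag{4}$$

Hence $p_{a,i+2}=\rho_ap_{a,i}$, where

$$\rho_a=r_as_a=(f_*+w_a)^2+4f_*w_a\sinh^2(x_a/2).\tag{5}$$

We call $\rho_a-1$ the *drift*. The even indices carry $r_a$ times the mass of the odd indices, so

$$-m_a=c_ag_a,\qquad g_a=\frac{1-r_a}{1+r_a}\in(-1,1).\tag{6}$$

None of these quantities depends on $T$.

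### 4.2 Gain forces drift, and drift spends the budget

**Lemma 4.1 (Gain forces drift).** *Every member of $\mathcal F_{\rm bias}$ satisfies*

$$\gamma\max_a g_a^2\le4\max_a|\rho_a-1|.$$

In this family $w_1=w_2$, so the first term of (5) cancels in $\rho_2-\rho_1$. Convexity of $\sinh$ shows that a fixed fraction of the second term survives, whatever the size of the parameters (Appendix B.1).

**Lemma 4.2 (Drift spends the budget).** *Let $p$ be a positive probability vector of length $T\ge4$ with $p_{i+2}=\rho p_i$ for $1\le i\le T-2$. If $d(p)\le\varepsilon<1$, then*

$$\min\{1,|\rho-1|\}\le\frac{18\,\varepsilon}{T(1-\varepsilon)^2}.$$

Shifting an interval by an even distance $k$ multiplies its mass by $\rho^{k/2}$. The same shift can change its mass by at most $2\varepsilon$. We take $k$ of order $T(1-\varepsilon)$ (Appendix B.2).

## 5 Budget-feasible updates

Both lower bounds use a small $\lambda>0$ and biases $b_a\in[0,x_a]$.

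**Proposition 5.1 (Attaining the rates).** *For either budget, the following hold.*

*(i) The member of $\mathcal F_{\rm bias}$ with $\theta_{\rm bias}=0$ and $\lambda=\frac15\min\{\varepsilon,\sqrt{\varepsilon/T}\}$ is feasible and has $G\ge5\mu\lambda$.*

*(ii) There is a feasible member of $\mathcal F_{\rm sq}$ with $\lambda=\varepsilon/5$, $\rho_1=\rho_2=1$ and $G\ge5\mu\lambda$. Its coefficients are independent of $T$ and satisfy $\|\theta\|_\infty\le\lambda/(c_2^2-c_1^2)$.*

The first update keeps the accumulated drift, of order $T\lambda^2$, within the budget. The second removes the drift altogether.

## 6 Discussion and conclusion

The separation found by RMR reduces to the identity (5), convexity of $\sinh$, and a comparison of two intervals. These steps need no smallness assumption on the parameters. As a result, the small-budget and fixed-budget claims come from the same bound.

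The proof also extends the operator law to every $\delta<1$. The barrier fails for every $\delta>1$ (Remark C.1), and we do not treat $\delta=1$. Our argument is specific to the two-amplitude construction. It does not replace RMR's results on general repeated blocks or nonperiodic sequences.

## Reproducibility statement

Appendices A–C prove every result stated above. No claim depends on numerical computation.

## Artificial intelligence (AI) use statement

An AI system developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## Appendix guide and proof map

The two estimates behind the barrier are in Appendix B, which can be read directly after Section 4.

| Result | Complete proof |
|---|---|
| Lemma 2.1 | Appendix A.1 |
| Theorem 3.1(a) | Appendix A.2 |
| Theorem 3.1(b), (c) | Appendix C.2 |
| Corollary 3.2 | Appendix C.3 |
| Lemmas 4.1 and 4.2 | Appendices B.1 and B.2 |
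| Proposition 5.1 | Appendix C.1 |

## A Foundations: budgets and local response

### A.1 Proof of Lemma 2.1

Suppose $\Omega(p)\le\varepsilon/2$. Since $\min_ip_i\le1/T\le\max_ip_i$ and $\varepsilon<1$,

$$|Tp_i-1|\le e^{\varepsilon/2}-1\le(\sqrt e-1)\varepsilon\le\tfrac23\varepsilon .$$

Thus $\|p-\mathcal U\|_1\le\varepsilon$. From $\log y\le y-1$ we also get

$$D_{\rm KL}(p\|\mathcal U)\le\sum_ip_i(Tp_i-1)=\frac1T\sum_i(Tp_i-1)^2\le\frac{\varepsilon^2}2 .$$

For the KL budget, $\varepsilon^2/2\le\tau$. This proves the first implication.

Now take a feasible update. For the operator budget, $d(p_1)+d(p_2)=\mathcal V\le\varepsilon$. For the KL budget we use the Bretagnolle–Huber inequality, with its usual proof. By Jensen's inequality and then Cauchy–Schwarz,

$$e^{-D_{\rm KL}(p\|\mathcal U)}\le\Big(\sum_i\sqrt{p_i/T}\Big)^2\le\sum_i\min\{p_i,\tfrac1T\}\sum_i\max\{p_i,\tfrac1T\}=1-d(p)^2 .$$

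Each $D_{\rm KL}(p_a\|\mathcal U)$ is at most $2\tau$, so $d(p_a)^2\le1-e^{-2\tau}=\varepsilon^2$. ∎

### A.2 Proof of Theorem 3.1(a)

A score $\psi$ gives $\dot G=\langle-z,\psi\rangle$. By Cauchy–Schwarz, the best unrestricted direction is $-z$.

Let $\psi_{a,i}=\partial_\vartheta\log p_{a,i}$ at $\theta=0$. Differentiating (4) gives $\psi_{a,j+1}-\psi_{a,j}=-v_{a,j}$, so $\psi_{a,i}+z_{a,i}$ is constant in $i$. Both terms sum to zero over $i$, so $\psi=-z$. The family therefore contains the best direction and has efficiency one.

By (4) and (6), the Jacobian at zero has rows

$$(\partial_\vartheta m_a,\ \partial_{\theta_{\rm bias}}m_a)=\big(-c_a^2,\ -(1-f_*)c_a/2\big).$$

Its determinant is $(1-f_*)c_1c_2(c_1-c_2)/2\ne0$. ∎

## B Cumulative drift: proofs of the two inequalities

### B.1 Proof of Lemma 4.1

Write $w=w_1=w_2$ and $\eta=\max_a|\rho_a-1|$. By (4),

$$h_a:=\big|\sqrt{s_a-f_*}-\sqrt{r_a-f_*}\big|=2\sqrt w\,\sinh(c_a|\lambda|/2).$$

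The function $\sinh$ is convex on $[0,\infty)$ and vanishes at zero, so $h_1\le(c_1/c_2)h_2$. Equation (5) reads $\rho_a=(f_*+w)^2+f_*h_a^2$. Hence, for both $a$,

$$2\eta\ge\rho_2-\rho_1=f_*(h_2^2-h_1^2)\ge\gamma h_2^2\ge\gamma h_a^2 .\tag{7}$$

Adding $f_*$ to two positive numbers brings their square roots closer, so $|\sqrt{s_a}-\sqrt{r_a}|\le h_a$. Now divide the identity

$$1-r_a=(1-\sqrt{\rho_a})+\sqrt{r_a}\,(\sqrt{s_a}-\sqrt{r_a})$$

by $1+r_a$, which is at least $1$ and at least $2\sqrt{r_a}$. Using $|1-\sqrt{\rho_a}|^2\le|1-\rho_a|$, then (7), then $\gamma<1$, we obtain

$$|g_a|\le\sqrt\eta+\frac{h_a}2\le\sqrt\eta+\sqrt{\frac{\eta}{2\gamma}}\le2\sqrt{\frac\eta\gamma}.\qquad∎$$

### B.2 Proof of Lemma 4.2

Reversing the indices preserves $d(p)$ and replaces $\rho$ by $1/\rho$. Since $1/\rho-1\ge1-\rho$, we may assume $\rho\ge1$.

Put $L=T(1-\varepsilon)$. If $L<3$, then $T\ge4$ gives $\varepsilon>1/4$. The claimed upper bound is then at least $18\varepsilon/L>1$, and there is nothing to prove.

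If $L\ge3$, the even integer $k=2\lceil L/6\rceil$ lies in $[L/3,2L/3]$, because $\lceil y\rceil\le2y$ for $y\ge1/2$. In particular, $k(L-k)\ge2L^2/9$.

Let $M$ be the mass of $\{1,\dots,T-k\}$. Its translate $\{k+1,\dots,T\}$ has mass $\rho^{k/2}M$. Both masses are within $\varepsilon$ of $1-k/T$. They therefore differ by at most $2\varepsilon$, and $M\ge(L-k)/T$. Bernoulli's inequality gives

$$2\varepsilon\ge(\rho^{k/2}-1)M\ge(\rho-1)\frac{k(L-k)}{2T}\ge(\rho-1)\frac{T(1-\varepsilon)^2}{9}.\qquad∎$$

## C Sigmoid sharing: attainment and the main theorem

### C.1 Proof of Proposition 5.1

**Estimates common to both updates.** Let $0<\lambda\le1$ and $0\le b_a\le x_a$. Then $r_a=f_*+(1-f_*)e^{-(b_a+x_a)}$, with $x_a\le b_a+x_a\le2\lambda$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$e^{-2\lambda}\le r_a\le1-\tfrac12(1-f_*)c_a\lambda .\tag{8}$$

By (6), $g_a\ge(1-r_a)/2$, and so

$$G\ge\tfrac18(1-f_*)(c_1^2+c_2^2)\lambda=5\mu\lambda .\tag{9}$$

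The entries of $p_a$ are proportional to $\rho_a^{\,j}$ and $r_a\rho_a^{\,j}$ for $0\le j<T/2$. Therefore

$$\Omega(p_a)\le2\lambda+\tfrac T2|\log\rho_a| .\tag{10}$$

By Lemma 2.1, the update is feasible if the right side is at most $\varepsilon/2$ for both $a$.

**(i) Zero bias.** At $b_a=0$, equation (5) gives

$$1\le\rho_a=1+4f_*(1-f_*)\sinh^2(x_a/2)\le1+\lambda^2,\tag{11}$$

because $4f_*(1-f_*)\le1$ and $\sinh(y/2)\le y$ on $[0,1]$. For the stated $\lambda$, (10) yields $\Omega(p_a)\le2\varepsilon/5+\varepsilon/50<\varepsilon/2$.

**(ii) Zero drift.** Take $\lambda=\varepsilon/5$. At $b_a=0$ we have $\rho_a\ge1$ by (11). At $b_a=x_a$ we have $s_a=1$ and $r_a<1$, so $\rho_a<1$. By continuity, some $b_a\in[0,x_a]$ gives $\rho_a=1$, and this choice does not involve $T$. Then (10) gives $\Omega(p_a)\le2\varepsilon/5$.

These values of $\lambda,b_1,b_2$ are realized in $\mathcal F_{\rm sq}$ by

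$$\vartheta=\frac{(1-f_*)\lambda}2,\qquad \theta_{\rm bias}=\frac{c_2^2b_1-c_1^2b_2}{c_2^2-c_1^2},\qquad \theta_{\rm sq}=\frac{b_2-b_1}{4(c_2^2-c_1^2)} .$$

Since $0\le b_a\le\lambda$ and $c_2\le1$, each coefficient has absolute value at most $\lambda/(c_2^2-c_1^2)$. ∎

### C.2 Proof of Theorem 3.1(b) and (c)

**(b)** Proposition 5.1 gives the lower bounds and the claim about coefficients.

A feasible update in either family has $d(p_a)\le\varepsilon$ by Lemma 2.1. The candidates have uniform mean zero and absolute value at most one. Hence $|m_a|\le\|p_a-\mathcal U\|_1\le2\varepsilon$, and $G\le2\varepsilon$.

For $\mathcal F_{\rm bias}$, equation (6) and Lemmas 4.1 and 4.2 also give

$$G^2\le\max_ag_a^2\le\frac4\gamma\min\Big\{1,\ \max_a|\rho_a-1|\Big\}\le\frac{72\,\varepsilon}{\gamma T(1-\varepsilon)^2}.$$

The truncation at one is valid because $g_a^2<1<4/\gamma$. Taking square roots proves the remaining bound.

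**(c)** On the stated compact sets, $\gamma$, $\mu$ and $c_2^2-c_1^2$ have positive lower bounds. On the stated budget ranges, so does $1-\varepsilon$. Finally, $\varepsilon=\delta$ for the operator budget, and $2\tau e^{-2\bar\tau}\le\varepsilon^2\le2\tau$ for the KL budget. Substituting in (b) gives the four rates.

For fixed $\tau$, the KL minimum equals $\tau^{1/4}/\sqrt T$ once $T\ge\tau^{-1/2}$. At any fixed budget in (2), the best gain tends to zero with no added feature and is at least $\mu\varepsilon$ with one. So one addition is minimal. ∎

**Remark C.1 (No barrier for $\delta>1$).** Given $\delta>1$, put $\varepsilon=\min\{1/2,\delta-1\}$ and $\lambda=\varepsilon/5$. Use the value $b_1$ from Appendix C.1(ii) as the bias of both sequences. This is a member of $\mathcal F_{\rm bias}$. Since $0\le b_1\le x_1\le x_2$, (9) gives $G\ge\mu\varepsilon$. Also $\Omega(p_1)\le\varepsilon/2$, so $\|p_1-\mathcal U\|_1\le\varepsilon$ as in Appendix A.1. Since $\|p_2-\mathcal U\|_1\le2$, we have $\mathcal V\le1+\varepsilon/2\le\delta$ for every $T$.

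### C.3 Proof of Corollary 3.2

The update $\theta=0$ gives $\mathcal D=0$. For every $\theta$, we have $\mathcal D(\theta,0)=G-\frac14\sum_am_a^2\le G$. Thus $0\le B^{\rm pert}\le B$ in each family.

For the lower bound, use the update of Proposition 5.1(ii). Since $\rho_a=1$, its weights are $p_{a,i}=(1-(-1)^ig_a)/T$. By (8), $0<g_a\le\tanh\lambda\le1/5$. The perturbed outputs before and after the update are $\bar e_a$ and $\bar e_a-y_a$, where

$$\bar e_a=\frac1T\sum_ie_{a,i},\qquad y_a=g_a\Big(c_a+\frac1T\sum_i(-1)^ie_{a,i}\Big).$$

If $\|e\|_\infty\le c_1/3$, then $\bar e_a\ge-1/3$ and $\frac23c_ag_a\le y_a\le\frac4{15}$. Therefore

$$\mathcal D=\frac12\sum_ay_a\Big(1+\bar e_a-\frac{y_a}2\Big)\ge\frac23\cdot\frac8{15}\,G\ge\frac{\mu\varepsilon}3 .\qquad∎$$

## D Related work: the original proof and finite budgets

**What comes from RMR.** The model, the theorem and the perturbation corollary are due to RMR, whose proof is the only earlier one we know. Several of our ingredients also appear there.

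- Equation (5) rewrites their sigmoid-product identity (52). They too subtract its two instances, in order to localize and then bound the parameters.
- The zero-bias update, the zero-drift repair and the use of log-weight oscillation to certify feasibility are theirs.
- They compare the masses of an early and a late block in the proof of their nonperiodic theorem (their Appendix C.1.2). That argument uses disjoint quarters and small budgets.
- They identify a quadratic lower bound on drift, in a low-cost region, as the source of the rates (their condition (13) with $r=2$).

**What is simplified.** Lemma 4.1 proves a quadratic drift bound directly and for all parameters. Lemma 4.2 lets the two intervals overlap and adapts the shift to the budget, so that one estimate covers every case. The table lists the steps that these lemmas replace, using RMR's numbering.

| Step in RMR | Replacement |
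|---|---|
| Localization through limits of a ratio of hyperbolic cosines (C.3.1–C.3.2) | Not needed |
| Expansion of the drift and implicit-function elimination of the bias (Eq. (55), Proposition B.1) | Lemma 4.1 |
| Tilted-variance bounds for small KL and operator budgets, and an entropy bound for large KL budgets (B.2) | Lemmas 2.1 and 4.2 |
| General transfer theorem (Theorem 4.2) and a separate fixed-budget argument (C.3.1) | The display in our Appendix C.2 |

**Divergence inequalities.** Lemma 2.1 combines the inequality of Bretagnolle & Huber (1978) with the bound of KL divergence by $\chi^2$ divergence. Both proofs are standard; see Tsybakov (2009, Chapter 2).

**Local information and finite steps.** Bhattacharjee et al. (2026) show that the gradient and Fisher information need not determine a useful step length under a KL budget. Their obstruction comes from rare states and concerns the cost of finding a step. The theorem proved here bounds the gain of every feasible step in a shared recurrent family.
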